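# The Minimax Regret Exponent of Contractive LLM Pipelines Can Be a Devil's Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atalar, Zhang and Joe-Wong study the online choice of one large language model (LLM) for each of $K$ chained subtasks. Their regret analysis uses Lipschitz conditions and an *alignment* condition: the outputs of two LLMs differ by at most $C$ times the difference of their net rewards. We determine the best possible regret exponent when the output maps are strict contractions, with ratios $\rho_0>\rho_1\ge\dots\ge\rho_{N-1}>0$. Suppose that rewards are noisy and 1-Lipschitz, one query is repeated for $T$ rounds, the embedding dimension exceeds an explicit constant, and $\log^2T\le K\le T$. Then the minimax regret is $KT^{(s+1)/(s+2)+o(1)}$, where $s$ is the dimension of an explicit set of LLM sequences. The exponent equals $1/2$ exactly when $C\le1-\rho_0$. It is continuous in $C$, and if the ratios sum to less than one, it is a devil's staircase. The lower bound holds even for known output maps and rewards of bounded neural tangent kernel norm. The upper bound is attained in polynomial time without knowing $C$.

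**Keywords:** online LLM selection · regret lower bounds · near-optimality dimension

## 1 Introduction

Agentic systems often split a task into subtasks and pass each LLM's output to the next. A cheap summarizer may look best at its own stage and still spoil the diagnosis that follows. Atalar, Zhang and Joe-Wong [1] model this as a sequential bandit problem. They state the regret bound $\tilde O(Kd_{\rm eff}\sqrt T)$, where $d_{\rm eff}$ is an effective dimension of the neural tangent kernel (NTK), and they describe it as $\tilde O(\sqrt T)$ regret.

Two kinds of constants control downstream effects in their proof. Lipschitz constants limit how a change of prompt propagates. An alignment constant, introduced in their appendix, limits how different two outputs of similar immediate value can be. Both enter the bound only as a prefactor. This raises a question: **what is the best regret that any algorithm can guarantee for given values of these constants?** For contractive pipelines, we show that they determine the exponent of $T$.

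**Research Challenges.** Learning is hard when many distinguishable prompts lie on nearly optimal paths. Alignment restricts such paths. An LLM that gives up reward $g$ now moves the next prompt by at most $Cg$, so the later LLMs must preserve enough of that displacement to earn $g$ back. A lower bound must make many overlapping losses of this kind cancel exactly, within the given Lipschitz constants. An upper bound must handle near ties at every scale, and the immediately best LLM may change with the prompt.

Our main **contributions**, for deterministic, strictly contractive output maps and noisy 1-Lipschitz rewards, are as follows.

- We define a **dimension** $s_*(C)$ from the contraction ratios and the alignment constant. It is continuous when the largest ratio $\rho_0$ is unique. If the ratios also sum to less than one, it is locally constant almost everywhere.
- We prove a **lower bound** for all algorithms, with $K$ at least of order $\log T$ and embeddings of a fixed dimension. It rules out regret $\mathrm{poly}(K)\,\tilde O(\sqrt T)$ whenever $C>1-\rho_0$, even under the NTK assumption of [1].
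- We prove an **upper bound** that is nearly linear in $K$. For a repeated query, it is independent of the embedding dimension, and its exponent matches the lower bound at every continuity point of $s_*$.

Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the algorithm, Section 5 the results, and Section 6 two examples. Section 7 concludes.

## 2 Related Work

**Selection in Pipelines.** Our model comes from [1], which gives no lower bound. Modi et al. [2] configure modular software with global and per-module bandits. Li and Scarlett [3] bound the regret of noise-free optimization of a chain of kernelized functions. Neither treats alignment.

**Learning in Metric Spaces.** Lipschitz bandits admit regret $\tilde O(T^{(s+1)/(s+2)})$ when near-optimal actions have dimension $s$ [4]. Cao and Krishnamurthy [5] give bounds of this type for reinforcement learning. Yang, Ni and Wang [6] treat deterministic systems with noise-free rewards in terms of the doubling dimension. These results take the dimension as given, whereas we compute its worst-case value. Our algorithm combines the Lipschitz envelopes of [6] with local averaging as in [4], and its analysis uses the clipping idea of Simchowitz and Jamieson [7].

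**Optimistic Planning.** With $N$ actions and discount factor $\rho$, planning rates are governed by $\log N/\log(1/\rho)$ [8, 9]. This is the closest precedent for our exponent. It corresponds to equal contraction ratios and no alignment condition.

**Dynamical Systems with Holes.** The equation $\sum_a\rho_a^s=1$ is Moran's dimension formula [10]. Urbański [11] showed that the dimension of the orbits of an expanding map that avoid an interval is a devil's staircase in the interval's length. The staircase phenomenon is therefore classical. Our contribution is to identify such a dimension with a minimax regret exponent.

## 3 Problem Formulation

**Pipeline.** The LLMs form a set $\mathcal M=\{0,\dots,N-1\}$ with $N\ge2$. Contexts lie in the Euclidean unit ball of $\mathbb R^D$. Round $t$ starts with a query $x_{t,1}$ from a set $\mathcal Q$.

At stage $i\le K$, the learner sees $x_{t,i}$ and picks $a_{t,i}\in\mathcal M$. It observes the output $x_{t,i+1}=o_i(x_{t,i},a_{t,i})$. It also observes the net reward $n_i(x_{t,i},a_{t,i})\in[-1,1]$, which is accuracy minus weighted cost, plus conditionally 1-sub-Gaussian noise.

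**Assumptions.** Fix $1>\rho_0\ge\dots\ge\rho_{N-1}>0$ and $C>0$. A pipeline is *$C$-aligned* if, for all $i,x,x',a,b$,

$$|n_i(x,a)-n_i(x',a)|\le\|x-x'\|,\qquad \|o_i(x,a)-o_i(x',a)\|\le\rho_a\|x-x'\|,$$

$$\|o_i(x,a)-o_i(x,b)\|\le C\,|n_i(x,a)-n_i(x,b)|.\tag{1}$$

These are the conditions of Lemma 3 and the proof of Theorem 1 in [1], with rewards scaled to have Lipschitz constant one. Unlike [1], we require strict contraction and keep a separate ratio for each LLM. The formula in [1] imposes (1) only when one of the two LLMs is the best. Our upper bound needs (1) only when $a$ maximizes $n_i(x,\cdot)$, and our lower bound satisfies it for all pairs.

**Problem Objective.** Let $V_{K+1}=0$, $Q_i(x,a)=n_i(x,a)+V_{i+1}(o_i(x,a))$ and $V_i=\max_aQ_i(\cdot,a)$. By induction, these functions are $\Lambda_0$-Lipschitz, where $\Lambda_0=1/(1-\rho_0)$. Define the true gap and the myopic gap by

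$$\Delta_i(x,a)=V_i(x)-Q_i(x,a),\qquad G_i(x,a)=\max_b n_i(x,b)-n_i(x,a).$$

The expected regret against the pipeline oracle of [1] is

$$R_T=\mathbb E\sum_{t\le T}\Big[V_1(x_{t,1})-\sum_{i\le K}n_i(x_{t,i},a_{t,i})\Big]=\mathbb E\sum_{t,i}\Delta_i(x_{t,i},a_{t,i}).$$

**Admissible Sequences.** For a word $w$ over $\mathcal M$, let $\rho_w$ be the product of the ratios of its letters. Define

$$\Lambda(\emptyset)=\Lambda_0,\qquad \Lambda(aw)=1+\rho_a\Lambda(w).$$

Thus $\Lambda(w)$ bounds the value of a unit displacement of the prompt when the next LLMs are $w$. A word $w$ of length $k$ is *admissible* if

$$C\,\Lambda(w_{j+1}\cdots w_k)\ge1\quad\text{whenever }w_j\ne0.\tag{2}$$

Write $\mathcal A_k(C)$ for the set of these words, and put $Z_k(s)=\sum_{w\in\mathcal A_k(C)}\rho_w^s$. The word $0^k$ is admissible, so $Z_k(s)=1$ has a unique root $s_k(C)\ge0$. Set

$$s_*(C)=\inf_{k\ge1}s_k(C),\qquad \gamma(s)=\frac{s+1}{s+2}.$$

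## 4 An Optimistic Pipeline Algorithm

The algorithm knows only $K$, $T$ and $\rho_0$. Let $\beta^2=2\log(4KT^4)$, and let $\mathcal R$ be the set of powers of two in $[1/T,2]$.

At stage $i$ of round $t$, each earlier round $\tau$ and each radius $r\in\mathcal R$ define a *group*. Its members are the rounds $t'\in[\tau,t)$ with $a_{t',i}=a_{\tau,i}$ and $\|x_{t',i}-x_{\tau,i}\|\le r$. Let $m_{i,\tau,r}$ be its size and $\bar n_{i,\tau,r}$ its mean observed reward.

**Algorithm 1.**

1. In round $t\le N$, use LLM $t-1$ at every stage.
2. Before each later round, set $W_{K+1}=0$. For $i=K,\dots,1$, define $W_i=\max_aU_i(\cdot,a)$, where
$$U_i(x,a)=\min_{\substack{\tau<t:\ a_{\tau,i}=a\\ r\in\mathcal R}}\Big\{\bar n_{i,\tau,r}+\frac{\beta}{\sqrt{m_{i,\tau,r}}}+r+W_{i+1}(x_{\tau,i+1})+\Lambda_0\|x-x_{\tau,i}\|\Big\}.$$
3. At stage $i$, choose an LLM maximizing $U_i(x_{t,i},\cdot)$.

Step 2 evaluates $W_{i+1}$ only at stored outputs, so it takes polynomial time.

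**Difference from Sequential Bandits.** The index in [1] has no continuation term. The proof there identifies the maximizers of $n_i$ and $Q_i$, which can differ once $C>1-\rho_0$.

For an example, take $N=2$, $D=1$ and a small $g>0$. Let $\bar x$ be $x$ clipped to $[0,Cg]$. Set $o_1=aCg$ and $n_1=-ag$, and for $i>1$ set $o_i=\rho_a\bar x$ and $n_i=\bar x-a/2$. This pipeline is $C$-aligned. A rule whose myopic gaps sum to $o(T)$ plays $0^K$ in almost every round, earning zero. The word $10^{K-1}$ earns $g(C\Lambda_0(1-\rho_0^{K-1})-1)$, which is positive for large $K$. Such a rule therefore has linear regret.

## 5 Theoretical Results

We first describe $s_*$ (Lemma 1). We then show that it bounds the dimension of the contexts on nearly optimal paths (Lemmas 2 and 3), and that admissible words can be made exactly tied (Lemma 4). These lemmas give the regret bounds in Theorems 1 and 2. All proofs are in the Appendix.

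**Lemma 1 (Shape of the Dimension).** The function $s_*$ is nondecreasing, and:

1. $s_*(C)=0$ for $C<1-\rho_0$, and $s_*(C)>0$ for $C>1-\rho_0$.
2. For $C\ge1-\rho_{N-1}$, the value $s_*(C)$ solves $\sum_a\rho_a^s=1$.
3. If $\rho_0>\rho_1$, then $s_*$ is continuous.
4. If $\sum_a\rho_a<1$, then $s_*$ is locally constant outside a compact set of measure zero.

Condition (2) exempts LLM 0. In an actual pipeline, the exempt LLM is the myopically best one, which depends on the past. A *rule* $f$ assigns a letter to each word. Call $w$ *$f$-admissible* if the inequality in (2) holds whenever $w_j\ne f(w_1\cdots w_{j-1})$.

**Lemma 2 (Exempting LLM 0 Is the Worst Case).** For every rule $f$ and every $s\ge0$, the $f$-admissible words of length $k$ satisfy $\sum_w\rho_w^s\le Z_k(s)$.

Say that $\mathcal Q$ has *dimension at most $q$* if, for some $A_0$ and all $r\le1$, it is covered by $A_0r^{-q}$ balls of radius $r$. Finite sets have $q=0$, and $q=D$ is always valid.

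Let $X_i(\varepsilon,h)$ be the set of stage-$i$ contexts on paths from $\mathcal Q$ that satisfy $\Delta_j(x_j,a_j)\le h^2\varepsilon$ for $\max(1,i-h)\le j<i$.

**Lemma 3 (Covering Nearly Optimal Contexts).** Let $\mathcal Q$ have dimension at most $q$, and fix $s>s_*(C)$ and $\delta>0$. There is $h_0$, depending only on $\rho,C,s,\delta,A_0$, such that the following holds for every $C$-aligned pipeline. Suppose that $h\ge h_0$, that $\rho_0^{h/2}\le\varepsilon\le1$, and that $i>h$ or $s\ge q$. Then $X_i(\varepsilon,h)$ is covered by $e^{\delta h}\varepsilon^{-s}$ sets of diameter at most $\varepsilon$.

**Lemma 4 (Exact Repayment).** Let $C'<C$ and $0<s<s_*(C')$. There are $C_1\in(0,C)$, a length $\ell$, and a set $\mathcal W\subset\mathcal M^\ell$ whose words share one ratio $\rho_w=\varrho$, such that $|\mathcal W|\ge4\varrho^{-s}$ and the following holds for all small $\eta>0$.

Put $g_j=\eta^{\ell+1-j}$. For a word $a$, put $u_1=0$ and $u_{j+1}=\rho_{a_j}u_j+C_1g_ja_j$. There are smooth 1-Lipschitz functions $F_j:\mathbb R\to[0,1/2]$, with $F_1=0$, such that every word $a$ of length $k\le\ell$ satisfies

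$$\sum_{j\le k}\big(F_j(u_j)-g_ja_j\big)\le0.$$

Equality holds for $a\in\mathcal W$ and for $a=0^k$.

Below, the NTK is that of a ReLU network with at least two hidden layers, as in [1], applied to the normalized input $(x,\sqrt{1-\|x\|^2})$. Put $D_0=1+\lceil\log(2N)/\log(1/\rho_0)\rceil$.

**Theorem 1 (Lower Bound).** Let $D\ge D_0$. Suppose that $s=0$, or that $0<s<s_*(C')$ for some $C'<C$. There are $c,A,S>0$, independent of $K$ and $T$, such that for $T\ge2$ and $K\ge A\log T$, every algorithm has

$$R_T\ge c\,K\,T^{\gamma(s)}/\log T$$

on some $C$-aligned pipeline with a single query and standard Gaussian noise. This holds even if the output maps are known and every $n_i(\cdot,a)$ has NTK norm at most $S$.

**Theorem 2 (Upper Bound).** Let $\mathcal Q$ have dimension at most $q$, and let $\delta>0$. On every $C$-aligned pipeline, Algorithm 1 has

$$R_T\le A\,T^{\delta}\log^2(2K)\,\big(KT^{\gamma(s_*(C))}+T^{\gamma(q)}\big),$$

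where $A$ depends only on $\rho,C,\delta,q,A_0$.

**Corollary 1 (Minimax Exponent).** Let $\rho_0>\rho_1$, $D\ge D_0$ and $\log^2T\le K\le T$. For every $C>0$, the minimax regret over $C$-aligned pipelines with a single query is

$$K\,T^{\gamma(s_*(C))+o(1)}.$$

The exponent is $1/2$ exactly when $C\le1-\rho_0$. If also $\sum_a\rho_a<1$, the exponent is a devil's staircase in $C$: it is continuous, nondecreasing, nonconstant, and locally constant almost everywhere. If $\rho_0=\rho_1$, the displayed rate holds at every continuity point of $s_*$.

The corollary is immediate from Lemma 1 and the two theorems. Theorem 1 does not rule out bounds of the form $\tilde O(Kd_{\rm eff}\sqrt T)$. It shows that, when $C>1-\rho_0$, any valid bound of this form must hide a power of $T$ in $d_{\rm eff}$, even for one query.

## 6 Examples

**Equal Ratios.** Suppose that all LLMs share one ratio $\rho<1$, corresponding to the single constant $L_o$ in [1]. Then $s_*$ jumps from $0$ to $\log N/\log(1/\rho)$ at $C=1-\rho$. With seven LLMs and $\rho=0.9$, the exponent jumps from $1/2$ to about $0.951$.

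**Two Unequal Ratios.** Take $(\rho_0,\rho_1)=(1/2,1/4)$, so that $D_0=3$. The quantity $\mu=2-\Lambda$ satisfies $\mu(0w)=\mu(w)/2$ and $\mu(1w)=1/2+\mu(w)/4$. Consequently, if $k\ge1$ and

$$2-2^{-k}<\frac1C\le2-\frac{2}{2^{k+2}-1},$$

a word is admissible exactly when any two ones are separated by at least $k$ zeros. Splitting such words into the pieces $0$ and $10^k$ shows that $s_*$ solves $2^{-s}+2^{-(k+2)s}=1$. This gives infinitely many distinct plateaus.

| Alignment constant | Equation for $s_*$ | Regret exponent |
|---|---|---|
| $C\le1/2$ | $s=0$ | $0.5$ |
| $15/28\le C\le4/7$ | $2^{-s}+16^{-s}=1$ | $\approx0.594$ |
| $7/12\le C\le2/3$ | $2^{-s}+8^{-s}=1$ | $\approx0.608$ |
| $C\ge3/4$ | $2^{-s}+4^{-s}=1$ | $\approx0.629$ |

## 7 Conclusion

In long contractive pipelines, the contraction ratios and the alignment constant determine the regret exponent. They do so through the set of LLM sequences that can recover every myopic loss. We have not determined the $T^{o(1)}$ factor, or the exponent at a jump of $s_*$ when the largest ratio is shared. Random outputs and noncontractive maps are outside our analysis.

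## Appendix: Proofs

The recursion for $\Lambda$ gives $1/(1-\rho_{N-1})\le\Lambda(v)\le\Lambda_0$, $\Lambda(v0)=\Lambda(v)$, and

$$\Lambda(uv)=\sum_{j=0}^{|u|-1}\rho_{u_1\cdots u_j}+\rho_u\Lambda(v)\le\Lambda(u).\tag{3}$$

Hence prefixes and suffixes of admissible words are admissible, and $Z_{k+k'}\le Z_kZ_{k'}$. In particular, $s>s_*(C)$ if and only if $Z_k(s)<1$ for some $k$. In that case $Z_{mk}(s)\to0$ as $m\to\infty$.

### Proof of Lemma 1

The sets $\mathcal A_k(C)$ grow with $C$, which gives monotonicity.

*Part 1.* If $C\Lambda_0<1$, only $0^k$ is admissible. If $C\Lambda_0>1$, choose $p$ with $C\Lambda_0(1-\rho_0^p)\ge1$. Every concatenation of $0^{p+1}$ and $10^p$ is then admissible. So $Z_{k(p+1)}(s)\ge(2(\rho_1\rho_0^p)^s)^k$, which is at least $1$ for all $k$ when $s>0$ is small.

*Part 2.* Every word is admissible, so $Z_k(s)=(\sum_a\rho_a^s)^k$.

*Part 3.* For fixed $k$, we have $\mathcal A_k(C')=\mathcal A_k(C)$ when $C'$ is slightly above $C$. Thus $\lim_{C'\downarrow C}s_*(C')\le s_k(C)$ for every $k$, which proves right continuity.

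For left continuity, fix $p$ and define $C'<C$ by

$$1/C'=1/C+\rho_{N-1}^p(\rho_0-\rho_1).$$

Let $k$ be a multiple of $p$, and cut $w\in\mathcal A_k(C)$ into pieces of length $p$. In each piece, replace the last nonzero letter, if any, by $0$. No replacement decreases $\rho_w$ or the value of $\Lambda$ on any tail.

Every surviving nonzero letter is followed, within its piece, by a replaced letter. By (3), this raises the value of its tail by at least $\rho_{N-1}^p(\rho_0-\rho_1)$. The new word therefore lies in $\mathcal A_k(C')$, and it has at most $(pN)^{k/p}$ preimages.

Put $\zeta=\log(pN)/(p\log(1/\rho_0))$. Making the alignment constant explicit in $Z_k$, we obtain

$$Z_k(s+\zeta;C)\le\rho_0^{k\zeta}(pN)^{k/p}Z_k(s;C')=Z_k(s;C').$$

Hence $s_*(C)\le s_*(C')+\zeta$, and $\zeta\to0$ as $p\to\infty$.

*Part 4.* Padding with zeros does not change $\Lambda$. By (3), for each $k$ all values of $\Lambda$ lie in $N^k$ closed intervals of total length at most $\Lambda_0(\sum_a\rho_a)^k$. Their closure is thus a compact null subset of $[1,\Lambda_0]$. No set $\mathcal A_k(C)$ changes while $1/C$ stays in one component of its complement. ∎

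### Proof of Lemma 2

Fix $s$. Let $Y_k^f(\tau)$ be the sum of $\rho_w^s$ over $f$-admissible words of length $k$ with $\Lambda(w)\ge\tau$. Let $Y_k$ denote this sum for $f\equiv0$. We show $Y_k^f(\tau)\le Y_k(\tau)$ for all $f$ and $\tau$ by induction on $k$. The case $k=0$ is trivial.

Since $\Lambda\ge1$, we may assume $\tau\ge1$. Put $\tau_a=(\tau-1)/\rho_a$, $\theta=1/C$ and $b=f(\emptyset)$. Splitting on the first letter and using the induction hypothesis gives

$$Y_k^f(\tau)\le\sum_a\rho_a^sY_{k-1}(\tau_a\vee\theta)+\rho_b^s\big[Y_{k-1}(\tau_b)-Y_{k-1}(\tau_b\vee\theta)\big].$$

The bracket is the weight of the admissible words $v$ with $\tau_b\le\Lambda(v)<\theta$. Both it and $\rho_b^s$ are largest at $b=0$, where the right side equals $Y_k(\tau)$. Taking $\tau=1$ proves the lemma. ∎

### Proof of Lemma 3

Choose $\ell$ with $Z_\ell(s)\le1/2$, and then an integer $J$ with $(N/J)\log(2N^\ell)\le\delta/2$. Finally take $h$ large. Implied constants depend only on $\rho,C,s,\delta,A_0$.

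Fix a path $(x_j,a_j)_{j<i}$ witnessing $x_i\in X_i(\varepsilon,h)$. We encode an approximation to $x_i$ and count the codes.

*Step 1: merge near ties.* For $\sigma\in\{1,\dots,J\}$, put $r_i=\varepsilon h^{-2\sigma}$. For $j=i-1,\dots,1$, define

$$H_j=\{b:G_j(x_j,b)\le r_{j+1}\},\qquad w_j=\begin{cases}\max H_j,&a_j\in H_j,\\ a_j,&a_j\notin H_j,\end{cases}\qquad r_j=\frac{r_{j+1}}{\rho_{w_j}}.$$

Thus a nearly myopic choice is replaced by the most contractive nearly myopic choice. If $w_j\ne a_j$, both lie in $H_j$, and we can compare each with a myopically best LLM using (1). In all cases,

$$|n_j(x_j,w_j)-n_j(x_j,a_j)|\le r_{j+1},\qquad\|o_j(x_j,w_j)-x_{j+1}\|\le2Cr_{j+1}.\tag{4}$$

*Step 2: choose a scale.* Call $j$ *ambiguous* if some gap $G_j(x_j,b)$ lies in $(r_{j+1},h^2r_{j+1}]$.

The letter $w_j$ is nondecreasing in $r_{j+1}$, so $r_j/r_{j+1}$ is too. Backward induction shows that $r_j$ at scale $\sigma$ is at least $h^2$ times $r_j$ at scale $\sigma+1$. For each $j$, the $J$ intervals are therefore disjoint, and $j$ is ambiguous for at most $N$ scales. Choose $\sigma$ so that at most $Nh/J$ of the last $h$ steps are ambiguous.

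Call $j$ *exceptional* if it is ambiguous or $r_{j+1}<h^2\varepsilon$. The second condition holds for only $O(\log h)$ steps, because $r_j\ge r_{j+1}/\rho_0$.

*Step 3: follow the word from a known point.* Let $j_0$ be the largest index with $r_{j_0}\ge1$, or $1$ if there is none. Since $r_i\ge\rho_0^h$ for large $h$, we have $i-j_0\le h$. Also $r_{j_0}\le1/\rho_{N-1}$, and $r_{j_0}\ge1$ whenever $i>h$.

If $r_{j_0}\ge1$, put $y_{j_0}=0$. Otherwise choose $y_1$ within distance $r_1$ of $x_1$ from a fixed set of at most $A_0r_1^{-q}$ points in the unit ball. Define $y_{j+1}=o_j(y_j,w_j)$.

By (4), the ratio $\|x_j-y_j\|/r_j$ increases by at most $2C$ per step. Therefore

$$\|x_j-y_j\|\le(1+2Ch)\,r_j\qquad(j_0\le j\le i).\tag{5}$$

In particular, $\|x_i-y_i\|\le\varepsilon/2$ for large $h$.

Let $w=w_{j_0}\cdots w_{i-1}$. Its *header* consists of $\sigma$, $j_0$, the letter counts of $w$, and $y_{j_0}$. The header determines $r_{j_0}=r_i/\rho_w$. Together with the letters before $j$, it determines $y_j$ and $r_j$, and hence the letter

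$$f_j=\max\{b:G_j(y_j,b)\le h^{3/2}r_j\}.$$

Myopic gaps are 2-Lipschitz, so by (5) their values at $x_j$ and $y_j$ differ by $O(hr_j)$. If $j$ is not ambiguous, each gap at $x_j$ is at most $r_j$ or exceeds $h^2\rho_{N-1}r_j$. For large $h$, it follows that $f_j=\max H_j$.

*Step 4: the word is mostly admissible.* Cut $w$ into blocks of length $\ell$, the last possibly shorter. A block is *good* if it has full length and no exceptional step.

Suppose that $j$ lies in a good block ending at step $k-1$, and that $w_j\ne f_j$. Then $a_j\notin H_j$. Writing $r=r_{j+1}$, we have $G:=G_j(x_j,a_j)>h^2r$.

Consider the path that takes a myopically best LLM at $x_j$, then follows $v=w_{j+1}\cdots w_{k-1}$, and then plays optimally. By (1) and (4), its contexts satisfy

$$\|x'_m-x_m\|\le CG\rho_{w_{j+1}\cdots w_{m-1}}+2C\Lambda_0r\qquad(j<m\le k).$$

Its total reward is at most $V_j(x_j)$. Using (3), (4), and the Lipschitz bounds on $n_m$ and $V_k$, we get

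$$V_j(x_j)\ge\sum_{m=j}^{k-1}n_m(x_m,a_m)+V_k(x_k)+G-CG\Lambda(v)-O(r).$$

On the other hand,

$$V_j(x_j)-\sum_{m=j}^{k-1}n_m(x_m,a_m)-V_k(x_k)=\sum_{m=j}^{k-1}\Delta_m(x_m,a_m)\le\ell h^2\varepsilon\le\ell r.$$

Thus $1-C\Lambda(v)\le O(h^{-2})$. There are finitely many words shorter than $\ell$, so for large $h$ this forces $C\Lambda(v)\ge1$. Each good block is therefore $f$-admissible, for a rule determined by the header and the earlier blocks.

*Step 5: count.* Fix a header, and let $b$ be the number of blocks. At most $b'=Nh/J+O(\log h)$ blocks are not good.

Given the earlier blocks, Lemma 2 bounds the total weight of the possible good blocks by $1/2$. The possibilities for any other block have total weight at most $N^\ell$. Each of the at most $2^b$ patterns of good blocks thus has weight at most $2^{-b}(2N^\ell)^{b'}$. Summing over patterns gives

$$\sum_w\rho_w^s\le(2N^\ell)^{b'}\le e^{\delta h/2}h^{O(1)}.$$

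All words with this header have $\rho_w=r_i/r_{j_0}$, so there are at most $e^{\delta h/2}h^{O(1)}(r_{j_0}/r_i)^s$ of them.

There are $h^{O(1)}$ choices of header apart from $y_{j_0}$. The number of choices of $y_{j_0}$, multiplied by $r_{j_0}^s$, is $O(1)$. This uses $s\ge q$ when $r_{j_0}<1$. Since $r_i\ge\varepsilon h^{-2J}$, there are at most $e^{\delta h}\varepsilon^{-s}$ possible endpoints $y_i$ for large $h$. The balls of radius $\varepsilon/2$ around them give the cover. ∎

### Proof of Lemma 4

*The words.* Choose $C'<C_2<C_1<C$, and choose $p$ with $\rho_0^p\Lambda_0\le1/C'-1/C_2$. Since $Z_k(s_*(C');C')\ge1$, we have

$$Z_k(s;C')\ge\rho_0^{-k(s_*(C')-s)}.$$

This grows exponentially in $k$, while $\rho_w$ takes at most $(k+1)^N$ values. For large $k$, take the class of words in $\mathcal A_k(C')$ with a common ratio that has the largest total weight, and append $0^p$ to each word. This gives $\mathcal W$, with $\ell=k+p$ and $|\mathcal W|\varrho^s\ge4$.

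*The payments.* For a word $a$ and $k\le j$, put

$$\lambda_{k,j}=\sum_{m=k+1}^j\rho_{a_{k+1}\cdots a_{m-1}}.$$

If $a\in\mathcal W$ and $a_k\ne0$, then (3) gives $\lambda_{k,\ell}\ge1/C'-\rho_0^p\Lambda_0\ge1/C_2$.

Treat $g_ka_k$ as a debt. At stage $j>k$, repay the fraction

$$\pi_{k,j}=\min(1,C_2\lambda_{k,j})-\min(1,C_2\lambda_{k,j-1}).$$

This fraction depends only on $a_{k+1}\cdots a_{j-1}$, and $0\le\pi_{k,j}\le\min(1,C_2\rho_{a_{k+1}\cdots a_{j-1}})$. The total payment at stage $j$ is $P_j=\sum_{k<j}g_ka_k\pi_{k,j}$. No debt is ever overpaid, and all debts are fully repaid when $a\in\mathcal W$.

*Payments are Lipschitz in $u_j$.* Take two histories $a,a'$ of length $j-1$ whose last difference is at $k$. Let $v$ be their common tail after $k$. Debts created after $k$ contribute equally to both payments. For $\eta\le1/2$, debts created before $k$ total at most $2N\eta g_k$. Therefore

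$$|P_j-P'_j|\le\big(C_2\rho_v|a_k-a'_k|+2N\eta\big)g_k,$$

$$|u_j-u'_j|\ge\rho_v\big(C_1|a_k-a'_k|-2NC\eta\big)g_k.$$

Since $C_2<C_1$ and $\rho_v\ge\rho_{N-1}^\ell$, small $\eta$ gives $|P_j-P'_j|<|u_j-u'_j|$ for all such pairs, and $P_j\le1/2$.

The finitely many points $(u_j,P_j)$ thus have distinct first coordinates, with slopes of absolute value below one. Join consecutive points by smooth monotone steps of slope at most one, and extend by constants. This defines $F_j$ with $F_j(u_j)=P_j$. ∎

### Proof of Theorem 1

If $s=0$, let all outputs be zero and place an independent hard Gaussian bandit at each stage. Alignment is trivial, the rewards are constant in $x$, and the standard argument of [12] gives $\Omega(K\sqrt T)$.

Now let $s>0$, and apply Lemma 4 with a small constant $\eta$. Let $m\ge1$ be minimal with $\varrho^{-m(s+2)}\ge T$. Divide the stages into blocks of length $\ell$, and the blocks into *segments* of $m$ blocks.

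*Outputs.* Put $d=D_0-1$. Write contexts as $(u,z)\in\mathbb R\times\mathbb R^d$, with any further output coordinates set to zero. The query is $0$.

Let stage $i$ have position $j$ in its block. First project the context onto the centered ball of radius $A_1g_{j-1}$, where $A_1=N(2C+\Lambda_0)$. Then apply

$$(u,z)\mapsto\big(\rho_au+C_1g_ja,\ \ \rho_az+g_0a\,\mathbf e_{i\bmod d}\big).$$

There are two resets. At the first stage of a segment, set the input $z$ to zero. At the last stage of a block, set the output $u$ to zero.

Reachable contexts have $u\le2NCg_{j-1}$ and $\|z\|\le N\Lambda_0g_0$, so the projection leaves them unchanged. Each output map is $\rho_a$-Lipschitz. For small $\eta$, all outputs have norm at most $1/2$, and for $a\ne b$,

$$\|o_i(x,a)-o_i(x,b)\|\le A_1g_{j-1}+(C_1g_j+g_0)|a-b|\le Cg_j|a-b|.\tag{6}$$

*Separation.* In a given segment, let $x_w$ be the final context under $w\in\mathcal W^m$. Suppose that two such words last differ at stage $i$. Earlier contributions to coordinate $i\bmod d$ of $z$ are nonnegative and total at most

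$$g_0(N-1)\frac{\rho_0^d}{1-\rho_0^d}\le\frac{g_0}{2}.$$

So the two values of $z$ differ by at least $g_0/2$ after stage $i$. The remaining common letters multiply this difference by at least $\varrho^m$.

Put $\varepsilon=g_0\varrho^m/8$. The $M=|\mathcal W|^m$ points $x_w$ are $4\varepsilon$-separated, and

$$M\ge4,\qquad\varepsilon^2T\le\varrho^{-sm}\le M/4,\qquad\varepsilon=\Omega(T^{-1/(s+2)}).$$

*Rewards.* Fix a smooth 2-Lipschitz function $\varphi:\mathbb R^D\to[0,1]$, supported in the open unit ball, with $\varphi(0)=1$. For each of the first $k=\lfloor(K-1)/(m\ell)\rfloor$ segments, independently draw a uniform secret word $w\in\mathcal W^m$. At the stage following that segment, put $b_i(x)=\varepsilon\varphi((x-x_w)/(2\varepsilon))$. At all other stages, put $b_i=0$. Define

$$n_i(x,a)=F_j(u)+b_i(x)-g_ja.$$

Bumps occur only at position $j=1$, where $F_1=0$. So these rewards are 1-Lipschitz, and they lie in $[-1,1]$. Inequality (6) gives (1) on the whole ball.

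*Regret.* The oracle earns $k\varepsilon$ per round by playing the secret words and then zeros. By Lemma 4, the rewards other than the bumps sum to at most zero on every path. Each time the learner misses the support of a bump, it therefore incurs regret $\varepsilon$.

We now use the change of measure from [12]. Fix one segment and the secrets of the others. Let $T_w$ count the rounds in which this segment ends at distance less than $2\varepsilon$ from $x_w$. Then $\sum_wT_w\le T$.

Let $\mathbb P_0$ be the law of the observations with this segment's bump removed, and $\mathbb P_w$ the law with secret $w$. Gaussian noise gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le\varepsilon^2\mathbb E_0T_w/2$. By Pinsker's and Jensen's inequalities,

$$\frac1M\sum_w\mathbb E_wT_w\le\frac TM+\frac T2\sqrt{\frac{\varepsilon^2T}{M}}\le\frac T2.$$

The average regret over the secrets is at least $k\varepsilon T/2$. Since $m=O(\log T)$, this proves the bound.

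*Kernel norms.* The ReLU NTK with at least two hidden layers has eigenvalues of order $\nu^{-(D+1)}$ on spherical harmonics of degree $\nu$ on $\mathbb S^D$. Its reproducing kernel Hilbert space is $H^{(D+1)/2}(\mathbb S^D)$, with an equivalent norm [13].

The functions $F_j(u)-g_ja$ form a fixed finite family of smooth functions on the sphere. Each bump is supported in $\|x\|\le3/4$, where the input normalization is a smooth chart. By scaling, its squared Sobolev norm is $O(\varepsilon^{2+D-(D+1)})=O(\varepsilon)$. All norms are thus bounded independently of $K$ and $T$. ∎

### Proof of Theorem 2

We may assume that $T$ is large, since the regret is at most $2KT$. Put $h=\lceil2\log T/\log(1/\rho_0)\rceil$, so that $\rho_0^{h/2}\le1/T$.

*Optimism.* Membership in a group is decided before the corresponding noise is drawn. Apply the sub-Gaussian martingale bound, with a union bound over at most $2KT^3$ pairs of a group and a size. With probability at least $1-1/T$, every group always satisfies

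$$|\bar n_{i,\tau,r}-n_i(x_{\tau,i},a_{\tau,i})|\le\beta/\sqrt{m_{i,\tau,r}}+r.$$

The failure event and the first $N$ rounds contribute $O(KN)$ to the regret. On the good event, backward induction gives $U_i\ge Q_i$, because $Q_i$ is $\Lambda_0$-Lipschitz. Each $W_i$ is also $\Lambda_0$-Lipschitz.

Define the surplus

$$E_{t,i}=\big[U_i(x_{t,i},a_{t,i})-n_i(x_{t,i},a_{t,i})-W_{i+1}(x_{t,i+1})\big]_+.$$

Suppose that a group for LLM $a_{t,i}$ has size $m$ and radius $r$, and that $x_{t,i}$ is within $r$ of its center. Using this group in the definition of $U_i$ gives

$$E_{t,i}\le2\beta/\sqrt m+4\Lambda_0r.\tag{7}$$

Taking $r=2$ shows that $E_{t,i}=O(\beta)$ always.

*Discarding steps that follow a large mistake.* Write $\Delta_{t,i}=\Delta_i(x_{t,i},a_{t,i})$. Optimism and telescoping give $\sum_i\Delta_{t,i}\le\sum_iE_{t,i}$.

Call $(t,i)$ *kept* if $\Delta_{t,j}\le2hE_{t,i}$ for all $\max(1,i-h)\le j<i$. Each $j$ belongs to at most $h$ such windows. Hence the steps that are not kept have total surplus at most $\frac12\sum_j\Delta_{t,j}$, and

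$$\sum_i\Delta_{t,i}\le2\sum_{i:\,(t,i)\text{ kept}}E_{t,i}.\tag{8}$$

*Counting kept steps.* Fix $s>s_*(C)$, $\delta'>0$ and a stage $i>h$. For $r\in\mathcal R$ with $r\le1$, consider the kept steps with $8\Lambda_0r<E_{t,i}\le16\Lambda_0r$. Their contexts lie in $X_i(r,h)$ once $h\ge32\Lambda_0$. Lemma 3 covers these contexts by $e^{\delta'h}r^{-s}$ sets of diameter at most $r$.

Fix one such set and one LLM. The first of the corresponding steps starts a group of radius $r$ that contains all the later ones. By (7), an $(m+1)$-st such step requires $4\Lambda_0r<2\beta/\sqrt m$. There are therefore $O(\beta^2/r^2)$ of them. The same argument with $r=2$, and the whole ball as the only set, bounds the number of steps with $E_{t,i}>16\Lambda_0$ by $O(N\beta^2)$.

Put $r_0=T^{-1/(s+2)}$. Steps with surplus at most $16\Lambda_0r_0$ contribute $O(Tr_0)$. The total kept surplus at stage $i$ is thus

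$$O\Big(Tr_0+\beta^3+\beta^2e^{\delta'h}\sum_{r\in\mathcal R,\ r>r_0}r^{-s-1}\Big)=O\big(\beta^3e^{\delta'h}T^{\gamma(s)}\big).$$

For the at most $h$ earlier stages, the same argument applies with $\max(s,q)$ in place of $s$. Sum over stages and use (8). Since $e^{\delta'h}=T^{O(\delta')}$, choosing $\delta'$ and $s-s_*(C)$ small enough completes the proof. ∎
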